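\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logm}{logm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hp}{\mathcal{H}_p^{++}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title{Exact Intrinsic Bounds for Bayesian Tracking with an Application to Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately one can track a parameter that moves randomly on a Riemannian manifold.
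The parameter is a Brownian motion of intensity $\sigma^2$, the observations are arbitrary but causal, and $R(D)$ is the least information rate compatible with an intrinsic error $D$.
We prove that $R(D)\geq\frac{\sigma^2}{2}\J(D)$, where $\J(D)$ is the least Bayesian Fisher information of a static problem with risk $D$, that is, the optimal intrinsic Van Trees bound.
On symmetric spaces this is an equality, at every error level and for every invariant loss with mild growth conditions.
The proof gives an explicit sensor with an exact finite-dimensional filter.
On regular covers of compact manifolds, the critical rate for a finite error is given by the Kaimanovich entropy; on negatively curved universal covers, exactness of the bound characterizes symmetric spaces.
We also solve the problem for isotropic random walks on symmetric spaces.
In a second part, we consider $p\times p$ complex covariance matrices with the squared affine invariant distance, and obtain $R(D)=\sigma^2p^4/(2D)+\sigma^2p(p^2-1)/6$.
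The second term is due to curvature, and below this rate no method keeps the error finite.
We deduce a posterior Cram\'er-Rao bound that an intrinsic Kalman filter attains within $21\%$, in all dimensions and at all noise levels.
Finally, Gaussian samples with an inverse Wishart prior are shown to be an exactly optimal way to observe a Wishart-Beta covariance process under Stein's loss.
\end{abstract}

\section{Introduction}

The Van Trees inequality \cite{vantrees} bounds the error of a Bayesian estimator in terms of Fisher information.
One of its main uses is in tracking, where it leads to the posterior Cram\'er-Rao bound \cite{bobrovsky,tichavsky}.
A limit that applies to all sensors at once is given by the causal rate-distortion function of Gorbunov and Pinsker \cite{gorbunov}.
It is the least rate at which information must be acquired to follow the parameter, without delay, at a given accuracy.
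It also governs the bit rate of causal codes, up to a logarithmic gap \cite{atay}.
This function is hard to evaluate.
It is known for Gauss-Markov processes with quadratic loss \cite{gorbunov,tanaka}, and has been computed for the binary symmetric Markov chain \cite{stavrou}.
For linear models with non-Gaussian increments, there are bounds that become tight at high resolution \cite{kostina}.

Many parameters of interest, such as directions, subspaces and covariance matrices, lie in a Riemannian manifold.
Intrinsic Cram\'er-Rao bounds for such parameters were developed in \cite{oller,smith}, and Bayesian versions in \cite{jupp,bouchard}.
Our starting point is the work of Bouchard, Renaux, Ginolhac and Breloy \cite{bouchard}.
They relate the Riemannian error to a Bayesian Fisher matrix through a small-error expansion, and apply the result to Gaussian samples with an inverse Wishart prior.
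In their simulations the bound is nearly attained, even after its curvature terms are dropped.
This raises two questions.
Does the intrinsic Bayesian Fisher information determine some performance limit exactly?
And can curvature change what is achievable, beyond a small correction?

We show that both answers are positive once the parameter moves.
Our contributions are as follows.
\begin{itemize}
\item
We prove that the causal rate-distortion function of Brownian motion is at least $\sigma^2/2$ times the optimal static Van Trees bound, with equality on all symmetric spaces and compact normal homogeneous spaces (Theorems~\ref{thm:main} and~\ref{thm:filter}).
No small-error approximation is made.
We identify the critical rate for a finite error and show that symmetry cannot be dispensed with (Theorem~\ref{thm:threshold}).
This threshold resembles the data-rate theorem for unstable linear systems \cite{nair}, but here the motion has no drift and the threshold comes from the geometry.
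Theorem~\ref{thm:walk} gives the exact function for isotropic random walks.
To our knowledge, these formulas are new even in $\mathbb{R}^d$ when the loss is not quadratic or the increments are not Gaussian.

\item
For covariance matrices, we obtain the causal rate-distortion function in closed form (Theorem~\ref{thm:cov}), and a posterior Cram\'er-Rao bound with a nearly matching filter (Theorem~\ref{thm:kalman}).
Dropping the curvature underestimates the tracking error by an unbounded factor.
We also show that the data model of \cite{bouchard}, combined with the dynamics of Uhlig \cite{uhlig}, lies exactly on the rate-distortion curve (Theorem~\ref{thm:wishart}).
\end{itemize}

The proofs combine two existing ideas.
The lower bound is an entropy balance of the type used in filtering \cite{mayerwolf,mitter} and in \cite{kostina}.
The optimal sensors come from intertwinings of Markov processes \cite{rogers}: we use the coupling of Diaconis and Fill \cite{diaconis}, and a manifold version of the coupled diffusion of Pal and Shkolnikov \cite{pal}.
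Intertwinings built from Gelfand pairs appear in \cite{biane}.
The new observation is that these couplings maintain any isotropic posterior at exactly the cost required by the entropy balance.

Section~\ref{sec:background} defines the problem.
Section~\ref{sec:main} contains the general results, and Section~\ref{sec:cov} applies them to covariance matrices.
Section~\ref{sec:num} evaluates the resulting formulas.

Notations: $\KL$ is the Kullback-Leibler divergence and $I$ the mutual information, in nats.
A Markov kernel $P$ maps a law $\mu$ to $\mu P$.
Densities are taken with respect to the Riemannian volume and are identified with the corresponding laws.
The letter $C$ denotes constants that may change from line to line.
We write $\mathcal{H}_p$ for the $p\times p$ Hermitian matrices with the Frobenius inner product, $\Hp$ for the positive definite ones, $|\mathbf{A}|$ for a determinant and $\logm$ for the matrix logarithm.

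\section{Bayesian tracking and the intrinsic Van Trees inequality}
\label{sec:background}

\subsection{Tracking problem}

Let $\M$ be a complete connected Riemannian manifold of dimension $d$, with distance $d_R$, volume $dx$ and Laplace-Beltrami operator $\Delta$.
Fix a point $o\in\M$ and a loss $\ell:\M\times\M\to[0,\infty)$.
The parameter $(\theta_t)_{t\geq0}$ is the Brownian motion with generator $\frac{\sigma^2}{2}\Delta$, transition kernel $P_t$ and transition density $p_t$.

A \emph{scheme} consists of an initial law with finite second moment, a filtration $(\Y_t)$ that represents the observations, and a measurable estimator $(\hat\theta_t)$ adapted to it.
The only requirement is causality: for $s\leq t$, the law of $\theta_t$ given $\Y_s$ and $\theta_{[0,s]}$ is $P_{t-s}(\theta_s,\cdot)$.
Observations may thus be sampled or continuous, analog or quantized, and chosen adaptively.
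With $I_T=I(\theta_{[0,T]};\Y_T\,|\,\Y_0)$, the \emph{rate} and the \emph{risk} of the scheme are
\begin{equation}
\limsup_{T\to\infty}\frac{I_T}{T}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\int_0^T\E\,\ell(\theta_t,\hat\theta_t)\,dt .
\end{equation}
The causal rate-distortion function $R(D)$ is the infimum of the rates of the schemes with risk at most $D$.
For $\M=\mathbb{R}^d$ and $\ell=d_R^2$, the Gaussian theory gives $R(D)=\sigma^2d^2/(2D)$.

\subsection{Optimal intrinsic Van Trees inequality}

The entropy and the Fisher information of a law $\mu$ on $\M$ are
\begin{equation}
H(\mu)=-\int\mu\log\mu\,dx,\qquad
J(\mu)=4\int\|\nabla\sqrt\mu\|^2dx=\sup_\xi\int\big(2\,\mathrm{div}\,\xi-\|\xi\|^2\big)d\mu ,
\label{eq:HJ}
\end{equation}
where $\xi$ ranges over smooth compactly supported vector fields.
We set $H=-\infty$ if $\mu$ has no density, and $J=\infty$ unless $\sqrt\mu$ is in the Sobolev space $W^{1,2}$.
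Define
\begin{equation}
\J(D)=\inf\Big\{\E J(\mu)\;:\;\E\int\ell(x,y)\,\mu(dx)\leq D\Big\},
\label{eq:calJ}
\end{equation}
where the infimum is over random pairs formed by a law $\mu$ and a point $y\in\M$.

To interpret this, consider a static Bayesian problem whose prior density is taken with respect to $dx$.
The trace of the Bayesian Fisher matrix $\mathbf{F}_{\rm B}$ of \cite{bouchard} is the mean of $J$ at the posterior.
Hence
\begin{equation}
\tr(\mathbf{F}_{\rm B})\geq\J\big(\E\,\ell(\theta,\hat\theta)\big),
\end{equation}
and $\J$ is the largest nonincreasing function for which this always holds.
In $\mathbb{R}^d$ with quadratic loss, $\J(D)=d^2/D$, which is the trace form of the Van Trees inequality.

\section{Exact intrinsic tracking bound}
\label{sec:main}

\subsection{Hypotheses}

\begin{assumption}\label{as:geom}
The Ricci curvature of $\M$ is bounded below, and the volumes of the unit balls are bounded away from zero.
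\end{assumption}
\noindent
This holds for compact manifolds, their covers, and homogeneous manifolds.
It has the following standard consequences.
\begin{itemize}
\item[(F1)] By Bishop's volume comparison, there is $a>0$ such that $q_y(x)=\exp(-a\,d_R(x,y)-b_y)$ is a probability density, with $b_y$ bounded above uniformly in $y$. For $\mu$ with finite first moment,
\begin{equation}
H(\mu)=a\int d_R(x,y)\,\mu(dx)+b_y-\KL(\mu\|q_y)\leq C\Big(1+\int d_R(x,y)\,\mu(dx)\Big).
\label{eq:maxent}
\end{equation}
\item[(F2)] The density $p_1$ is bounded \cite{liyau}. Hence $H(\mu P_t)\geq-C$ for all $\mu$ and all $t\geq1$.
\item[(F3)] Brownian motion does not explode. For each $b>0$, the quantity $\omega_b(t)=\sup_{x,\,u\leq t}\E_x e^{b\,d_R(x,\theta_u)}$ is finite and tends to $1$ as $t\to0$. This follows from radial comparison with hyperbolic space \cite[Ch.~3]{hsu}.
\item[(F4)] If $\mu$ has finite entropy and finite second moment, de Bruijn's identity holds \cite{erbar,ags}:
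\begin{equation}
H(\mu P_t)-H(\mu)=\frac{\sigma^2}{2}\int_0^tJ(\mu P_u)\,du .
\end{equation}
\end{itemize}

\begin{assumption}\label{as:loss}
The loss is continuous, $\ell(x,x)=0$, and there is $b>0$ such that, for all $x,x',y$,
\begin{equation}
d_R(x,y)\leq b\,(1+\ell(x,y)),\qquad 1+\ell(x',y)\leq e^{b\,d_R(x,x')}(1+\ell(x,y)).
\end{equation}
\end{assumption}
\noindent
Examples are the powers $d_R^{\,r}$ with $r\geq1$, chordal distances on compact manifolds, and Stein's loss on $\Hp$.
Under this assumption $\J$ is finite on $(0,\infty)$, as one sees from smooth densities with small support.
It is nonincreasing and convex by definition, hence continuous.

\begin{assumption}\label{as:sym}
A closed group $G$ of isometries acts transitively on $\M$, and $\ell(gx,gy)=\ell(x,y)$ for $g\in G$.
Moreover $\Delta=\sum_a\epsilon_aX_a^2$, for finitely many signs $\epsilon_a=\pm1$ and vector fields $X_a$ that generate one-parameter subgroups of $G$.
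\end{assumption}
\noindent
We denote by $K$ the stabilizer of $o$, which is compact.
The condition on $\Delta$ says that it is a Casimir operator.
It holds when the Lie algebra of $G$ has an invariant nondegenerate symmetric form that induces the metric on the orthogonal complement of the Lie algebra of $K$.
Indeed, take a pseudo-orthonormal basis adapted to this splitting.
The operator $\sum_a\epsilon_aX_a^2$ is invariant, and it equals $\Delta$ at $o$ because each flow either fixes $o$ or moves it along a geodesic.
This covers symmetric spaces (including $\mathbb{R}^d$, spheres, Grassmannians and positive definite matrices), compact Lie groups with a bi-invariant metric, and Stiefel manifolds with the canonical metric.

\subsection{Main theorem}

\begin{theorem}[Exact intrinsic tracking bound]\label{thm:main}
Under Assumptions~\ref{as:geom} and~\ref{as:loss}, for every $D>0$,
\begin{equation}
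R(D)\geq\frac{\sigma^2}{2}\,\J(D).
\label{eq:main}
\end{equation}
If Assumption~\ref{as:sym} also holds, then \eqref{eq:main} is an equality for every $D>0$.
\end{theorem}

The schemes that give equality are described by the next result.

\begin{theorem}[Exact filter]\label{thm:filter}
Let Assumptions~\ref{as:geom} and~\ref{as:sym} hold.
Let $\pi(x,y)$ be smooth, positive and $G$-invariant, and suppose that $\pi(\cdot,o)$ is a probability density with finite second moment and Fisher information $J<\infty$.
Let $(\theta_t,\hat\theta_t)$ be the diffusion with generator
\begin{equation}
\frac{\sigma^2}{2}(\Delta_x+\Delta_y)+\sigma^2\langle\nabla_y\log\pi,\nabla_y\rangle
\label{eq:gen}
\end{equation}
and initial density $w(y)\pi(x,y)$, where $w$ is a compactly supported density.
Let $\Y_t$ be generated by $\hat\theta_{[0,t]}$.
Then the diffusion does not explode and defines a scheme.
The posterior of $\theta_t$ given $\Y_t$ is $\pi(\cdot,\hat\theta_t)$, and $I_T=\sigma^2JT/2$.
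\end{theorem}

In concrete terms, let $u_t:\mathbb{R}^d\to T_{\hat\theta_t}\M$ be an orthonormal frame that is parallel along the estimate, and let $W$ be a standard Brownian motion in $\mathbb{R}^d$.
The sensor and the filter are
\begin{equation}
dY_t=\sigma\,u_t^{-1}\nabla_y\log\pi(\theta_t,\hat\theta_t)\,dt+dW_t,
\qquad d\hat\theta_t=\sigma\,u_t\circ dY_t ,
\label{eq:sensor}
\end{equation}
where $\circ$ denotes Stratonovich integration.
The sensor measures a noisy score, and the filter rolls the manifold along the observed path.
No global frame is needed.

The lower bound rests on the following entropy balance.

\begin{lemma}\label{lem:balance}
Let Assumption~\ref{as:geom} hold.
Let $x_0,\dots,x_m$ be random points with finite first moments, and let $\F_{-1}\subset\dots\subset\F_m$ be $\sigma$-fields.
Denote by $\mu_k^-$ and $\mu_k$ the laws of $x_k$ given $\F_{k-1}$ and $\F_k$.
Suppose that $\mu_{k+1}^-=\mu_kP$ for a volume-preserving Markov kernel $P$, that $\E H(\mu_0^-)>-\infty$, and that $I=I(x_0,\dots,x_m;\F_m|\F_{-1})$ is finite.
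Then all the expected entropies are finite, and for every $\F_m$-measurable point $y$,
\begin{equation}
I\geq\sum_{k=0}^{m-1}\E\big[H(\mu_kP)-H(\mu_k)\big]+\E H(\mu_0^-)-C\big(1+\E\,d_R(x_m,y)\big).
\end{equation}
\end{lemma}
\begin{proof}
The chain rule gives $I\geq\sum_{k=0}^m i_k$, where $i_k=I(x_k;\F_k|\F_{k-1})$.
It also gives $\E\KL(\mu_k\|q_o)=i_k+\E\KL(\mu_k^-\|q_o)$.
By \eqref{eq:maxent}, if $\E H(\mu_k^-)$ is finite, then so is $\E H(\mu_k)$, and
\begin{equation}
i_k=\E H(\mu_k^-)-\E H(\mu_k).
\label{eq:ik}
\end{equation}
Since $P$ preserves volume, Jensen's inequality gives $H(\mu_kP)\geq H(\mu_k)$.
Finiteness therefore propagates from $k=0$.
Sum \eqref{eq:ik} over $k$, and bound $H(\mu_m)$ by \eqref{eq:maxent}.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:main}]
Consider a scheme with finite rate and risk at most $D$, and set $L(t)=\E\,\ell(\theta_t,\hat\theta_t)$.
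Fix $\varepsilon>0$ and let $T=1+N\varepsilon$, with $N\to\infty$.
Averaging over the offset, we find $t_0\in[1,1+\varepsilon)$ such that the times $t_k=t_0+k\varepsilon$ satisfy
\begin{equation}
\sum_{k=0}^{N-1}L(t_k)\leq\frac1\varepsilon\int_1^TL(t)\,dt\leq(D+o(1))N .
\end{equation}
One of the last $\lceil\sqrt N\rceil$ indices, say $m$, has $L(t_m)=O(\sqrt N)$.

Apply Lemma~\ref{lem:balance} with $x_k=\theta_{t_k}$, $\F_k=\Y_{t_k}$, $\F_{-1}=\Y_0$ and $y=\hat\theta_{t_m}$.
Causality gives $\mu_{k+1}^-=\mu_kP_\varepsilon$, and (F2) gives $H(\mu_0^-)\geq-C$.
By (F4) and Assumption~\ref{as:loss},
\begin{equation}
I_T\geq\frac{\sigma^2}{2}\sum_{k=0}^{m-1}\int_0^\varepsilon\E J(\mu_kP_u)\,du-O(\sqrt N).
\end{equation}
Now draw $k$ uniformly in $\{0,\dots,m-1\}$ and $u$ uniformly in $(0,\varepsilon)$.
By Assumption~\ref{as:loss} and (F3), the random pair $(\mu_kP_u,\hat\theta_{t_k})$ has expected loss at most $D_N=\omega_b(\varepsilon)(1+D+o(1))-1$.
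Definition \eqref{eq:calJ} then yields
\begin{equation}
I_T\geq\frac{\sigma^2}{2}\,m\varepsilon\,\J(D_N)-O(\sqrt N).
\end{equation}
We have $m\varepsilon/T\to1$, and $\J$ is continuous.
Divide by $T$, let $N\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Write $\eta=\hat\theta$ and $v=\log\pi$.

\emph{Step 1: symmetry.}
A smooth $G$-invariant function $f$ on $\M\times\M$ satisfies $(X_a^x+X_a^y)f=0$, where the superscript indicates the variable.
Applying $X_a^x-X_a^y$ gives $(X_a^x)^2f=(X_a^y)^2f$.
Hence $\Delta_xf=\Delta_yf$.
We apply this to $\pi$ and to $v$, and use $\Delta\pi/\pi=\Delta v+\|\nabla v\|^2$, to get
\begin{equation}
U:=\frac{\Delta_x\pi}{\pi}=\frac{\Delta_y\pi}{\pi},\qquad\|\nabla_xv\|=\|\nabla_yv\| .
\label{eq:sym}
\end{equation}

\emph{Step 2: time reversal.}
Let $\mathbb{Q}$ be the $\sigma$-finite measure under which $\theta$ and $\eta$ are independent Brownian motions on $[0,T]$, each started from the volume measure.
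It is invariant under time reversal.
Let $\mathbb{P}$ be the law of the diffusion \eqref{eq:gen}, and let $\zeta$ be its explosion time.
By Girsanov's theorem, the restriction of $\mathbb{P}$ to $\{\zeta>T\}$ has density $w(\eta_0)\pi(\theta_0,\eta_0)Z$ with respect to $\mathbb{Q}$, where
\begin{equation}
\log Z=\int_0^T\langle\nabla_yv,d\eta\rangle-\frac{\sigma^2}{2}\int_0^T\|\nabla_yv\|^2dt
=\int_0^T\langle\nabla_yv,\circ\,d\eta\rangle-\frac{\sigma^2}{2}\int_0^TU\,dt .
\label{eq:Z}
\end{equation}
The conversion from the It\^o to the Stratonovich integral has no cross term, because $\theta$ and $\eta$ are independent under $\mathbb{Q}$.
The chain rule for $v(\theta_t,\eta_t)$ gives $\pi(\theta_0,\eta_0)Z=\pi(\theta_T,\eta_T)\bar Z$, with
\begin{equation}
\log\bar Z=-\int_0^T\langle\nabla_xv,\circ\,d\theta\rangle-\frac{\sigma^2}{2}\int_0^TU\,dt .
\end{equation}
Stratonovich line integrals change sign under time reversal.
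By \eqref{eq:sym}, $\bar Z$ is therefore the expression \eqref{eq:Z} for the reversed paths, with the roles of $x$ and $y$ exchanged.
It is the terminal value of an exponential local martingale driven by $(\theta_{T-t})_t$.
By independence, this remains a local martingale when the whole path $\eta$ is added to the initial $\sigma$-field.
Thus $\E_{\mathbb{Q}}[\bar Z\,|\,\eta,\theta_T]\leq1$.
For every functional $F\geq0$, we obtain
\begin{equation}
\E_{\mathbb{P}}\big[F(\eta_{[0,T]},\theta_T)\,\mathbf{1}_{\zeta>T}\big]\leq\E_w\int F(\eta_{[0,T]},x)\,\pi(x,\eta_T)\,dx ,
\label{eq:dom}
\end{equation}
where, under $\E_w$, $\eta$ is a Brownian motion with initial density $w$.

\emph{Step 3: no explosion.}
By \eqref{eq:sym} and \eqref{eq:dom}, $\E_{\mathbb{P}}[\|\nabla_yv(\theta_t,\eta_t)\|^2\mathbf{1}_{\zeta>t}]\leq J$ for all $t$.
Let $\mathbb{P}_0$ be the law of the process without drift and with the same initial law as $\mathbb{P}$.
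Let $\zeta_n$ be the exit times of an exhaustion of $\M\times\M$ by compact sets.
Up to time $T\wedge\zeta_n$, the divergence of $\mathbb{P}$ from $\mathbb{P}_0$ is at most $\sigma^2JT/2$.
Consequently
\begin{equation}
\mathbb{P}(\zeta_n\leq T)\,\log\frac{1}{\mathbb{P}_0(\zeta_n\leq T)}\leq\frac{\sigma^2JT}{2}+\log2 .
\end{equation}
Since $\mathbb{P}_0(\zeta_n\leq T)\to0$, we get $\zeta=\infty$ almost surely.

\emph{Step 4: posterior and information.}
Both sides of \eqref{eq:dom} now define probability measures, so they are equal.
Hence $\eta$ is a Brownian motion in its own filtration, and the posterior is $\pi(\cdot,\eta_T)$.
On functions of $x$ alone, the generator \eqref{eq:gen} reduces to $\frac{\sigma^2}{2}\Delta$.
So $\theta$ is a Brownian motion in the joint filtration, which gives causality.
Given $\eta_0$, the product of the laws of $\theta$ and $\eta$ is thus the conditional law under $\mathbb{P}_0$.
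Therefore
\begin{equation}
I_T=\E_{\mathbb{P}}\log Z=\frac{\sigma^2}{2}\int_0^T\E_{\mathbb{P}}\|\nabla_yv\|^2dt=\frac{\sigma^2JT}{2}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of the equality in Theorem~\ref{thm:main}]
Let $0<\varepsilon<D$.
Lemma~\ref{lem:radial} in Appendix~\ref{app:radial} gives a smooth positive $K$-invariant density $\mu$, with finite second moment, such that $\int\ell(x,o)\mu(dx)\leq D$ and $J(\mu)\leq\J(D-\varepsilon)+\varepsilon$.
The kernel $\pi(x,go)=\mu(g^{-1}x)$ is well defined and satisfies the hypotheses of Theorem~\ref{thm:filter}.
The resulting scheme has risk at most $D$ and rate $\sigma^2J(\mu)/2$.
Let $\varepsilon\to0$.
\end{proof}

\begin{remark}
The bound can be computed from an eigenvalue problem.
Let $E(s)$ be the infimum over $y$ of the bottom of the spectrum of $-\Delta+s\,\ell(\cdot,y)$.
By \eqref{eq:HJ} and \eqref{eq:calJ}, $\inf_D\{\J(D)+4sD\}=4E(s)$ for $s\geq0$.
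Under Assumptions~\ref{as:geom}--\ref{as:sym}, convex duality then gives
\begin{equation}
R(D)=2\sigma^2\sup_{s\geq0}\{E(s)-sD\}.
\end{equation}
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} remains true if the initial law is prescribed.
In Theorem~\ref{thm:filter}, apply to both processes a random element of $G$, chosen at time $0$, that sends $\theta_0$ to an independent point with the prescribed law.
The generator, the risk and $\E\log Z$ are unchanged, and $I_T\leq\E\log Z$ still holds.
\end{remark}

A rate-distortion bound gives a filtering bound, by an argument of Zakai and Ziv \cite{zakaiziv}.
Consider observations
\begin{equation}
dY_t=f_t(\theta_t)\,dt+dW_t
\label{eq:white}
\end{equation}
in a Euclidean space of any dimension.
The function $f_t$ may depend on the past observations.
We assume that \eqref{eq:white} has a strong solution and that $\E\int_0^T\|f_t(\theta_t)\|^2dt<\infty$ for all $T$.
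We say that the sensor has \emph{Fisher information at most $\gamma$} if every $f_t$ is $\sqrt\gamma$-Lipschitz.
For smooth $f_t$, this means that the Fisher matrix per unit time is at most $\gamma\bI_d$ in any orthonormal basis.

\begin{corollary}[Intrinsic posterior Cram\'er-Rao bound]\label{cor:pcrb}
Let Assumption~\ref{as:geom} hold and let $\ell=d_R^2$.
If a sensor \eqref{eq:white} with Fisher information at most $\gamma$ admits an estimator with risk at most $D$, then $\gamma D\geq\sigma^2\J(D)$.
\end{corollary}
\begin{proof}
The formula of Kadota, Zakai and Ziv \cite{kadota} states that
\begin{equation}
I_T=\frac12\int_0^T\E\big\|f_t(\theta_t)-\E[f_t(\theta_t)|\Y_t]\big\|^2dt .
\end{equation}
Replacing the conditional mean by $f_t(\hat\theta_t)$ can only increase the right-hand side.
The rate is therefore at most $\gamma D/2$, and \eqref{eq:main} applies.
\end{proof}

\subsection{Critical rate and the role of symmetry}

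Let $\M$ be a regular cover of a compact manifold, and let $\lambda_0$ be the bottom of the spectrum of $-\Delta$.
We use two known results.
\begin{itemize}
\item There is a number $h\geq0$, the Kaimanovich entropy, such that $H(P_t(x,\cdot))/t\to\sigma^2h/2$ for every $x$.
It vanishes if and only if every bounded harmonic function on $\M$ is constant \cite{kaimanovich}.
\item One has $4\lambda_0\leq h$.
If $\M$ is the universal cover of a compact manifold of negative curvature, equality forces $\M$ to be a symmetric space \cite{ledrappier90,ledrappiershu}.
This relies on rigidity theorems of Benoist, Foulon and Labourie and of Besson, Courtois and Gallot; see also \cite{ledrappier10}.
\end{itemize}

\begin{theorem}[Critical rate and rigidity]\label{thm:threshold}
Let $\M$ be a regular cover of a compact manifold, and let $\ell=d_R^2$. Then
\begin{equation}
\inf_{D>0}R(D)=\frac{\sigma^2h}{2}.
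\end{equation}
Thus a finite risk is achievable at arbitrarily small rates if and only if every bounded harmonic function is constant.
If $\M$ is the universal cover of a compact manifold of negative curvature, then \eqref{eq:main} is an equality for all $D$ if and only if $\M$ is a symmetric space.
\end{theorem}
\begin{proof}
Take a scheme with finite rate and finite risk.
Along some sequence $T\to\infty$, $\E\,d_R(\theta_T,\hat\theta_T)$ stays bounded.
Lemma~\ref{lem:balance} with $m=0$ and $x_0=\theta_T$, together with the concavity of $H$, gives $I_T\geq\E H(P_T(\theta_0,\cdot))-C$ along this sequence.
By (F2) and Fatou's lemma, the rate is at least $\sigma^2h/2$.

Conversely, let $\theta_0$ be uniform on a bounded fundamental domain $\Omega$, and fix an integer $N\geq1$.
At time $kN$, observe a point $z_k$ drawn from $P_1(\theta_{kN},\cdot)$, and use it as the estimate until the next observation.
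The risk is finite by (F3).
The projection of $\theta_t$ to the compact quotient remains uniform.
Hence, for $f$ bounded below and invariant under the deck group,
\begin{align}
\E f(z_{k-1},z_k)
&=\frac{1}{\mathrm{vol}\,\Omega}\int_\Omega\iint p_1(x,z)\,p_{N+1}(x,z')\,f(z,z')\,dz\,dz'\,dx\nonumber\\
&=\frac{1}{\mathrm{vol}\,\Omega}\int_\Omega\int p_{N+2}(z,z')\,f(z,z')\,dz'\,dz .
\end{align}
The second equality moves the restriction to $\Omega$ from $x$ to $z$ by invariance, and then uses the semigroup property.
Let $\bar H(t)$ be the average of $H(P_t(z,\cdot))$ over $z\in\Omega$.
Mutual information is bounded by the expected divergence from any reference output law, and we choose the Markov chain with kernel $P_{N+2}$:
\begin{equation}
I_{mN}\leq\sum_{k=1}^m\E\log\frac{p_1(\theta_{kN},z_k)}{p_{N+2}(z_{k-1},z_k)}\leq m\big(C+\bar H(N+2)\big).
\end{equation}
By (F1)--(F3) and the triangle inequality, $|H(P_t(z,\cdot))|\leq Ct$ for $t\geq1$.
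Dominated convergence gives $\bar H(t)/t\to\sigma^2h/2$.
Letting $N\to\infty$ proves the formula.

Finally, $\J(D)\to4\lambda_0$ as $D\to\infty$, by the variational definition of $\lambda_0$.
Equality in \eqref{eq:main} for all $D$ thus implies $h=4\lambda_0$, and hence symmetry in the negatively curved case.
The converse is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Random walks}

We now allow arbitrary increments in discrete time.
Suppose that Assumption~\ref{as:loss} and the first sentence of Assumption~\ref{as:sym} hold, and that $(G,K)$ is a Gelfand pair.
This means that $G$-invariant Markov kernels commute.
It holds for symmetric spaces \cite{helgason}, including $\mathbb{R}^d$ with the group of translations.
Such a group is unimodular, so invariant kernels preserve volume.

Let $(\theta_k)$ be a Markov chain whose kernel $P$ is $G$-invariant and has a finite first moment.
Define schemes and the function $R_P(D)$ as before, with integer times.
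As $P$ may be singular, we require the law of $\theta_0$ given $\Y_0$ to have finite expected entropy.
A finite first moment suffices for $\theta_0$.

\begin{theorem}[Random walks]\label{thm:walk}
Let $\Phi(\mu)=H(\mu P)-H(\mu)$. For every $D>0$,
\begin{equation}
R_P(D)=\inf\Big\{\Phi(\mu)\;:\;\mu\text{ is $K$-invariant},\ H(\mu)>-\infty,\ \int\ell(x,o)\,\mu(dx)\leq D\Big\}.
\label{eq:walk}
\end{equation}
\end{theorem}
\begin{proof}
Let $\mu$ be a random law with finite expected entropy, whose mean $\bar\mu$ has a finite first moment.
Draw $x$ from $\mu$, and $x'$ from $P(x,\cdot)$.
By data processing,
\begin{equation}
\E\Phi(\mu)-\Phi(\bar\mu)=I(\mu;x)-I(\mu;x')\geq0 .
\label{eq:convex}
\end{equation}
In particular, the right-hand side of \eqref{eq:walk} is convex in $D$.
It is finite, hence continuous.

For the lower bound, take a scheme with finite rate and risk at most $D$.
Choose $m$ as in the proof of Theorem~\ref{thm:main}, with $t_k=k$.
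Lemma~\ref{lem:balance}, with $\F_{-1}=\F_0=\Y_0$, gives $I_N\geq\sum_{k<m}\E\Phi(\mu_k)-O(\sqrt N)$.
Move each posterior $\mu_k$ by an element of $G$ that sends $\hat\theta_k$ to $o$, and then by a uniform element of $K$.
This changes neither $\Phi$ nor the loss.
The mean $\bar\mu$ of these laws, over $k<m$ and over all the randomness, is $K$-invariant and has loss at most $D+o(1)$.
By \eqref{eq:convex}, $I_N\geq m\Phi(\bar\mu)-O(\sqrt N)$.
This proves the lower bound.

For the upper bound, take $\mu$ as in \eqref{eq:walk}, and let $\Lambda$ be the invariant kernel with $\Lambda(o,\cdot)=\mu$.
Start from $\hat\theta_0=o$ and $\theta_0\sim\mu$.
Suppose that the posterior at time $k-1$ is $\Lambda(y,\cdot)$, with $y=\hat\theta_{k-1}$.
The predicted law of $\theta_k$ is $(\Lambda P)(y,\cdot)=(P\Lambda)(y,\cdot)$.
This is the $x'$-marginal of the joint law $P(y,dy')\Lambda(y',dx')$.
Let the sensor draw $\hat\theta_k$ from the conditional law of $y'$ given $x'=\theta_k$.
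The new posterior is then $\Lambda(\hat\theta_k,\cdot)$.
Given the past observations, $\hat\theta_k$ depends on the path only through $\theta_k$.
By \eqref{eq:ik}, each step thus contributes exactly $\Phi(\mu)$ to $I_N$, and the risk is $\int\ell(x,o)\mu(dx)$.
\end{proof}

For a walk in $\mathbb{R}^d$ with increment $X$, formula \eqref{eq:walk} reads $R_P(D)=\inf I(X;X+Z)$.
The infimum is over variables $Z$ of finite entropy, independent of $X$, with $\E\,\ell(Z,0)\leq D$.
For quadratic loss, the entropy power inequality turns this identity into the lower bound of \cite{kostina} for such walks.

\section{Exact intrinsic bounds for covariance matrix tracking}
\label{sec:cov}

\subsection{Data model}

We equip $\Hp$ with the affine invariant metric $\langle\mathbf{X},\mathbf{Y}\rangle_{\bS}=\tr(\bS^{-1}\mathbf{X}\bS^{-1}\mathbf{Y})$, as in \cite{bouchard}.
Its distance is
\begin{equation}
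d_{\rm AI}(\bS,\hS)=\big\|\logm(\hS^{-1/2}\bS\hS^{-1/2})\big\|_F .
\end{equation}
This is a symmetric space of dimension $p^2$.
The group $G$ consists of the congruences $\bS\mapsto\mathbf{A}\bS\mathbf{A}^H$, and $K$ of the unitary ones, with $o=\bI$.
Brownian motion is $\bS_t=\mathbf{A}_t\mathbf{A}_t^H$, where $d\mathbf{A}_t=\frac\sigma2\mathbf{A}_t\circ d\mathbf{B}_t$ and $\mathbf{B}_t$ is a standard Brownian motion in $\mathcal{H}_p$.
It models a covariance matrix subject to small independent isotropic relative changes.
Curvature will enter through the constant
\begin{equation}
c_p=\frac{p(p^2-1)}{3}.
\end{equation}

\subsection{Performance bound based on the information rate}

\begin{theorem}[Causal rate-distortion function of a covariance matrix]\label{thm:cov}
For Brownian motion on $\Hp$ with the loss $d_{\rm AI}^2$, and for every $D>0$,
\begin{equation}
R(D)=\frac{\sigma^2}{2}\Big(\frac{p^4}{D}+c_p\Big).
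\end{equation}
This value is attained by the filter of Theorem~\ref{thm:filter}, for the posterior under which $\logm(\hS^{-1/2}\bS\hS^{-1/2})$ has independent $\mathcal{N}(0,D/p^2)$ coordinates in an orthonormal basis of $\mathcal{H}_p$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:outline} and Appendix~\ref{app:ai}.
\end{proof}

The least risk at a rate $R>\sigma^2c_p/2$ is therefore $\sigma^2p^4/(2R-\sigma^2c_p)$.
At any rate $R\leq\sigma^2c_p/2$, every scheme has infinite risk.
For instance, a link that feeds back a covariance matrix must carry more than $\sigma^2p(p^2-1)/6$ nats per unit time, however large the tolerated error.
In a flat space of the same dimension, any positive information rate would suffice.

\subsection{Performance bound based on the Fisher information}

\begin{theorem}[Posterior Cram\'er-Rao bound and intrinsic Kalman filter]\label{thm:kalman}
Keep the setting of Theorem~\ref{thm:cov}. Let $\gamma>0$ and $\tau=\sigma/\sqrt\gamma$.
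For every sensor \eqref{eq:white} with Fisher information at most $\gamma$, every estimator has risk at least
\begin{equation}
D_{\rm low}=\frac{c_p\tau^2}{2}+\sqrt{p^4\tau^2+\frac{c_p^2\tau^4}{4}} .
\end{equation}
Conversely, consider the sensor and filter
\begin{equation}
d\mathbf{Y}_t=\sqrt\gamma\,\logm(\mathbf{L}_t^{-1}\bS_t\mathbf{L}_t^{-H})\,dt+d\mathbf{W}_t,\qquad
d\mathbf{L}_t=\frac\sigma2\,\mathbf{L}_t\circ d\mathbf{Y}_t,\qquad\hS_t=\mathbf{L}_t\mathbf{L}_t^H ,
\label{eq:kalman}
\end{equation}
where $\mathbf{W}_t$ is a standard Brownian motion in $\mathcal{H}_p$.
This sensor has Fisher information at most $\gamma$.
When it is initialized as in Theorem~\ref{thm:filter} with $\pi\propto\exp(-d_{\rm AI}^2/(2\tau))$, its posterior is $\pi(\cdot,\hS_t)$ at all times, and its risk is
\begin{equation}
D_{\rm K}=p\tau+\frac{c_p\tau^2}{2}+\tau^2\sum_{k=1}^{p-1}k(p-k)\coth\frac{k\tau}{2}.
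\label{eq:DK}
\end{equation}
For all $p$ and $\tau$, one has $D_{\rm K}\leq\frac{1+\sqrt2}{2}D_{\rm low}$.
For fixed $p$, the ratio $D_{\rm K}/D_{\rm low}$ tends to $1$ as $\tau\to0$ and as $\tau\to\infty$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:outline} and Appendix~\ref{app:ai}.
\end{proof}

The Riemannian Gaussian distribution of \cite{said} is thus an exact filtering distribution.
Setting $c_p=0$ gives the Euclidean Riccati value $p^2\tau$, which is of order $\gamma^{-1/2}$.
For $p\geq2$ and weak observations, the optimal risk is instead equivalent to $c_p\sigma^2/\gamma$.
Curvature therefore changes the exponent of the tracking error.

\subsection{Gaussian samples and the inverse Wishart prior}

We return to the data model of \cite{bouchard}.
Write $\mathcal{IW}(\mathbf{S},\nu)$ for the complex inverse Wishart law.
Its density with respect to the Riemannian volume is proportional to $|\bS|^{-\nu}\exp(-\tr(\bS^{-1}\mathbf{S}))$.
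Fix integers $\nu\geq p$ and $n\geq1$, a factor $\lambda>0$, and set $\nu'=\nu+n$.
Let $\bS_0$ be inverse Wishart with $\nu$ degrees of freedom.
The complex version of Uhlig's Wishart-Beta process \cite{uhlig} is
\begin{equation}
\bS_{k+1}=\lambda\,\bS_k^{1/2}(\mathbf{U}_k\mathbf{U}_k^H)^{-1}\bS_k^{1/2},
\label{eq:uhlig}
\end{equation}
where the $\mathbf{U}_k$ are the upper left $p\times\nu$ blocks of independent Haar unitary matrices of size $\nu'$.
At each time, we observe $n$ conditionally independent samples $\mathbf{y}_{k,i}\sim\mathcal{CN}(\mathbf{0},\bS_k)$.
As in \cite{uhlig}, the posterior is $\mathcal{IW}(\mathbf{S}_k,\nu')$, where
\begin{equation}
\mathbf{S}_k=\lambda\mathbf{S}_{k-1}+\sum_{i=1}^n\mathbf{y}_{k,i}\mathbf{y}_{k,i}^H .
\label{eq:recursion}
\end{equation}
We use Stein's loss $\ell(\bS,\hS)=\tr(\bS^{-1}\hS)-\log|\bS^{-1}\hS|-p$, and denote the digamma function by $\psi$.

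\begin{theorem}[Optimality of Gaussian samples]\label{thm:wishart}
The scheme formed by the Gaussian samples and the estimator $\hS_k=\mathbf{S}_k/\nu'$ has risk and rate
\begin{equation}
D^\star=p\log\nu'-\sum_{i=0}^{p-1}\psi(\nu'-i),\qquad R^\star=e(\nu)-e(\nu'),
\end{equation}
where $e(s)=\sum_{i=0}^{p-1}\big[\log\Gamma(s-i)-s\,\psi(s-i)+s\big]$.
For the process \eqref{eq:uhlig} and every $D>0$,
\begin{equation}
R_P(D)\geq R^\star+n(D^\star-D).
\end{equation}
In particular $R_P(D^\star)=R^\star$, and no scheme with rate at most $R^\star$ has risk below $D^\star$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:outline} and Appendix~\ref{app:wishart}.
\end{proof}

The comparison includes sensors that see $\bS_k$ exactly and encode it adaptively.
In the terminology of \cite{gastpar}, the source, the loss and the Gaussian sampling channel are matched.

\subsection{Proofs outline}
\label{sec:outline}

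Theorems~\ref{thm:main} and~\ref{thm:walk} reduce each problem to a minimization over unitarily invariant densities.
For such densities, the matrix logarithm changes the Fisher information by exactly $c_p$.
This comes from the classical conjugation of the radial Laplacian of a complex group to a flat Laplacian \cite[Ch.~II]{helgason}.
Theorem~\ref{thm:cov} then follows from the Euclidean Van Trees inequality.
Theorem~\ref{thm:kalman} combines Corollary~\ref{cor:pcrb} with Theorem~\ref{thm:filter}.
For Theorem~\ref{thm:wishart}, data processing shows that the inverse Wishart law is a minimizer in \eqref{eq:walk}.

\section{Numerical illustration}
\label{sec:num}

The table evaluates the formulas of Theorem~\ref{thm:kalman} for $p=5$, the dimension used in \cite{bouchard}, where $c_p=40$.
No simulation is involved.
\begin{center}
\begin{tabular}{l|cccc}
$\tau=\sigma/\sqrt\gamma$ & $0.1$ & $1$ & $3$ & $10$\\\hline
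Value without curvature, $p^2\tau$ & $2.5$ & $25$ & $75$ & $250$\\
Lower bound $D_{\rm low}$ & $2.7080$ & $52.02$ & $375.0$ & $4016$\\
Risk $D_{\rm K}$ of the filter \eqref{eq:kalman} & $2.7083$ & $52.31$ & $379.1$ & $4050$
\end{tabular}
\end{center}
At these points the filter is within $1.1\%$ of the bound.
The value without curvature is too small by a factor of about $2$ at $\tau=1$, and about $16$ at $\tau=10$.

\section{Conclusion}

On a symmetric space, the information rate needed to track a Brownian parameter is exactly $\sigma^2/2$ times the optimal intrinsic Van Trees bound.
This gives the Bayesian Fisher information an exact meaning at every error level.
For covariance matrices, curvature creates a critical rate $\sigma^2p(p^2-1)/6$ and changes the order of the error under weak observations.
Two questions remain open.
Under a constraint on the Fisher information of the sensor, we have located the optimal risk only within a factor $(1+\sqrt2)/2$.
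On covers of compact manifolds that do not satisfy Assumption~\ref{as:sym}, we have found the critical rate but not the whole function $R(D)$.

\appendices

\section{Reduction to smooth invariant densities}
\label{app:radial}

\begin{lemma}\label{lem:radial}
Let Assumptions~\ref{as:geom}--\ref{as:sym} hold, and let $D,\varepsilon>0$.
There is a $K$-invariant density $\mu$ such that
\begin{equation}
J(\mu)\leq\J(D)+\varepsilon,\qquad\int\ell(x,o)\,\mu(dx)\leq D+\varepsilon .
\end{equation}
It can be chosen of the form $\varphi^2$, with $\varphi$ smooth, $K$-invariant and compactly supported.
It can also be chosen smooth and positive, with finite second moment.
\end{lemma}
\begin{proof}
Take a nearly optimal random pair $(\mu,y)$ in \eqref{eq:calJ}.
Move it by an element of $G$ that sends $y$ to $o$, and then by a uniform element of $K$.
The mean $\bar\mu$ of the resulting law is $K$-invariant and has loss at most $D$.
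By \eqref{eq:HJ}, $J$ is a supremum of linear functionals, so $J(\bar\mu)\leq\E J(\mu)$.

Multiply $\sqrt{\bar\mu}$ by the cutoff $\min\{1,(2-d_R(\cdot,o)/r)_+\}$.
As $r\to\infty$, the product converges to $\sqrt{\bar\mu}$ in $W^{1,2}$ and in $L^2(\ell(x,o)\,dx)$.
Approximate the product in $W^{1,2}$ by smooth functions supported in a fixed ball, on which $\ell(\cdot,o)$ is bounded.
Averaging over $K$ is a contraction for both norms.
After normalization, this gives $\varphi$.

For the last claim, take nonzero smooth $K$-invariant functions $\varphi_i$ with compact and locally finite supports and no common zero.
Let $q=\sum_ia_i\varphi_i^2$, with $a_i>0$.
If the $a_i$ decrease fast enough, $q$ can be normalized to a density with finite Fisher information, loss and second moment.
By convexity of $J$, the density $(1-s)\varphi^2+sq$ is suitable for small $s>0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:cov} and~\ref{thm:kalman} (Affine invariant metric)}
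\label{app:ai}

\subsection{Computation of $\J$}

Write $\bS=\exp(\mathbf{X})$, and let $x_1,\dots,x_p$ be the eigenvalues of $\mathbf{X}\in\mathcal{H}_p$.
Set $\rho_i=(p+1-2i)/2$, so that $4\|\rho\|^2=c_p$.
Define
\begin{equation}
V(x)=\prod_{i<j}(x_i-x_j),\qquad
A(x)=\prod_{i<j}2\sinh\frac{x_i-x_j}{2}=\sum_{s\in\mathfrak{S}_p}\mathrm{sgn}(s)\,e^{\langle s\rho,x\rangle}.
\label{eq:weyl}
\end{equation}
The last equality is the expansion of a Vandermonde determinant.
The function $\chi=A/V$ is smooth and positive on $\mathcal{H}_p$, and the Riemannian volume is $\chi^2d\mathbf{X}$.
On unitarily invariant functions, the Euclidean Laplacian of $\mathcal{H}_p$ is $\Delta_0f=V^{-1}\sum_i\partial_i^2(Vf)$.
Both facts are classical \cite{helgason}.
By \eqref{eq:weyl}, $\Delta_0\chi=\|\rho\|^2\chi$.

At a diagonal matrix, the gradient of an invariant function is diagonal, for the Euclidean metric in $\mathbf{X}$ as well as for the affine invariant metric.
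The two metrics agree on diagonal directions, so the two gradients have the same norm.
Let $\varphi$ be smooth, invariant and compactly supported, with $\varphi^2$ a density, and put $f=\chi\varphi$.
Then $f^2$ is the Lebesgue density of $\mathbf{X}$, and integration by parts gives
\begin{equation}
J(\varphi^2)=4\int\|\nabla f-f\nabla\log\chi\|^2d\mathbf{X}
=4\int\Big(\|\nabla f\|^2+\frac{\Delta_0\chi}{\chi}f^2\Big)d\mathbf{X}
=4\int\|\nabla f\|^2d\mathbf{X}+c_p .
\label{eq:shift}
\end{equation}
Moreover $p^2=-2\int f\,\langle\mathbf{X},\nabla f\rangle\,d\mathbf{X}$.
By the Cauchy-Schwarz inequality,
\begin{equation}
4\int\|\nabla f\|^2d\mathbf{X}\int\|\mathbf{X}\|_F^2f^2d\mathbf{X}\geq p^4 .
\end{equation}
Since $\|\mathbf{X}\|_F=d_{\rm AI}(\bS,\bI)$, Lemma~\ref{lem:radial} yields $\J(D)\geq p^4/D+c_p$.

Now let $f^2$ be the centered Gaussian density with variance $D/p^2$ per coordinate.
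Since $\nabla\log\chi$ is bounded, the integration by parts in \eqref{eq:shift} remains valid.
This law has loss $D$ and Fisher information $p^4/D+c_p$.
Hence
\begin{equation}
\J(D)=\frac{p^4}{D}+c_p .
\end{equation}
Its density is smooth, positive and invariant.
Theorems~\ref{thm:main} and~\ref{thm:filter} now give Theorem~\ref{thm:cov}.

\subsection{Proof of Theorem~\ref{thm:kalman}}

Corollary~\ref{cor:pcrb} gives $D^2\geq\tau^2(p^4+c_pD)$, that is, $D\geq D_{\rm low}$.

For $\pi\propto\exp(-d_{\rm AI}^2/(2\tau))$, we have $\sigma\nabla_y\log\pi(x,y)=\sqrt\gamma\,\log_y(x)$, where $\log_y$ is the Riemannian logarithm.
The frame $\mathbf{X}\mapsto\mathbf{L}_t\mathbf{X}\mathbf{L}_t^H$ is orthonormal at $\hS_t$.
It is parallel because $\mathbf{L}_t^{-1}\circ d\mathbf{L}_t$ is Hermitian.
Thus \eqref{eq:kalman} is the system \eqref{eq:sensor}, and Theorem~\ref{thm:filter} gives its posterior.
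The map $\logm$ is $1$-Lipschitz from $d_{\rm AI}$ to the Frobenius distance \cite[Ch.~6]{bhatia}, and congruences are isometries.
The Fisher information of the sensor is therefore at most $\gamma$.

The normalizing constant of $\pi$ is known \cite{santilli}.
It follows from \eqref{eq:weyl} by expanding $A^2$ and integrating each term:
\begin{equation}
z(\tau)\propto\int_{\mathbb{R}^p}e^{-\|x\|^2/(2\tau)}A(x)^2dx\propto\tau^{p/2}e^{\tau\|\rho\|^2}A(\tau\rho).
\end{equation}
The risk is $2\tau^2\,\partial_\tau\log z(\tau)$, which is \eqref{eq:DK}.

For $p=1$, we have $D_{\rm K}=D_{\rm low}$.
For $p\geq2$, let $u=\tau|i-j|/2$, with $(i,j)$ uniform on $\{1,\dots,p\}^2$.
Then
\begin{equation}
\bar u:=\E u=\frac{\tau c_p}{2p^2},\qquad
\E u^2=\frac{\tau^2(p^2-1)}{24}=\frac{3p^2}{2(p^2-1)}\,\bar u^2\leq2\bar u^2 .
\end{equation}
With the convention $0\coth0=1$, the two risks read
\begin{equation}
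D_{\rm low}=p^2\tau\big(\bar u+\sqrt{1+\bar u^2}\big),\qquad
D_{\rm K}=p^2\tau\big(\bar u+\E[u\coth u]\big).
\end{equation}
We have $(u\coth u)^2=u^2+(u/\sinh u)^2\leq1+u^2$.
Hence $\E[u\coth u]\leq\sqrt{1+2\bar u^2}\leq\sqrt{1+\bar u^2}+(\sqrt2-1)\bar u$.
Since $\bar u+\sqrt{1+\bar u^2}\geq2\bar u$, the ratio of the two risks is at most $1+(\sqrt2-1)/2$.
The two limits follow from $\max\{1,u\}\leq u\coth u\leq1+u$.

\section{Proof of Theorem~\ref{thm:wishart} (Stein's loss)}
\label{app:wishart}

\subsection{Hypotheses and filter}

If $e^{x_i}$ are the eigenvalues of $\bS^{-1}\hS$, then $\ell=\sum_i(e^{x_i}-x_i-1)$.
Both $d_{\rm AI}=\|x\|$ and the gradient norm $\big(\sum_i(e^{x_i}-1)^2\big)^{1/2}$ are at most $C(1+\ell)$.
So Assumption~\ref{as:loss} holds.

Let $\mathbf{B}=\mathbf{U}_k\mathbf{U}_k^H$.
Its law is unitarily invariant, so the kernel $P$ of \eqref{eq:uhlig} is $G$-invariant.
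We also have $\E\mathbf{B}=(\nu/\nu')\bI$.
A standard complex Gaussian $p\times\nu'$ matrix is the product of $\mathbf{W}^{1/2}$, where $\mathbf{W}$ is Wishart with $\nu'$ degrees of freedom, and of the first $p$ rows of an independent Haar unitary matrix.
Keeping its first $\nu$ columns shows that $\mathbf{W}^{1/2}\mathbf{B}\mathbf{W}^{1/2}$ is Wishart with $\nu$ degrees of freedom.
By invariance,
\begin{equation}
\mathcal{IW}(\mathbf{S},\nu')\,P=\mathcal{IW}(\lambda\mathbf{S},\nu).
\label{eq:predict}
\end{equation}
The same factorization shows that $\log|\mathbf{B}|$ is integrable.
Since the eigenvalues of $\mathbf{B}$ lie in $(0,1]$, we have $d_{\rm AI}(\mathbf{B},\bI)\leq-\log|\mathbf{B}|$.
Hence $P$ has a finite first moment, and Theorem~\ref{thm:walk} applies.

Conjugacy and \eqref{eq:predict} give the recursion \eqref{eq:recursion}.
Each posterior is the image of $\mu^\star=\mathcal{IW}(\nu'\bI,\nu')$ by a congruence that sends $\bI$ to $\hS_k$.
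The risk is thus $\int\ell(\bS,\bI)\,d\mu^\star$.
The samples at time $k$ depend on the path only through $\bS_k$, so the rate is $\Phi(\mu^\star)$ by \eqref{eq:ik}.
A standard complex Wishart matrix with $s$ degrees of freedom satisfies $\E\tr\mathbf{W}=sp$ and $\E\log|\mathbf{W}|=\sum_{i=0}^{p-1}\psi(s-i)$.
Its normalizing constant is proportional to $\prod_{i=0}^{p-1}\Gamma(s-i)$.
It follows that the risk is $D^\star$, and that $H(\mathcal{IW}(\mathbf{S},s))$ equals $e(s)$ plus a constant that depends only on $p$.
The rate is therefore $R^\star$.

\subsection{Optimality}

Below, $C_1,C_2,C_3$ depend only on the parameters of the model.
We have $\log\mu^\star(\bS)=C_1-\nu'\ell(\bS,\bI)$.
By \eqref{eq:predict}, the density of $\mu^\star P$ at $\bS'$ is proportional to $|\bS'|^{-\nu}\exp(-\lambda\nu'\tr(\bS'^{-1}))$.
If $\bS'\sim P(\bS,\cdot)$, then $\lambda\nu'\,\E\tr(\bS'^{-1})=\nu\tr(\bS^{-1})$, and $\E\log|\bS'|-\log|\bS|$ does not depend on $\bS$.
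Hence
\begin{equation}
\int\log(\mu^\star P)(\bS')\,P(\bS,d\bS')=C_2-\nu\,\ell(\bS,\bI).
\end{equation}
For every $\mu$ with finite entropy and finite loss, this yields
\begin{equation}
\Phi(\mu)+n\int\ell(\bS,\bI)\,d\mu=C_3+\KL(\mu\|\mu^\star)-\KL(\mu P\|\mu^\star P).
\end{equation}
By data processing, the right-hand side is at least $C_3$.
Equality holds for $\mu=\mu^\star$, so $C_3=R^\star+nD^\star$.
Theorem~\ref{thm:walk} then gives $R_P(D)\geq R^\star+n(D^\star-D)$, which completes the proof.

\end{document}
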